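\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bfseries A converse theorem for neural networks with one hidden layer,
and the need for depth under low local dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deep neural networks estimate a regression function of low local dimensionality
at a rate which does not depend on the input dimension. To decide whether depth
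is needed for this, one has to know how well a given function can be approximated
by one hidden layer of $N$ neurons, when neither the activation function nor the
size of the weights is restricted. This is the problem of nonlinear approximation
by ridge functions.

We solve it in every dimension and for every function of positive Sobolev
smoothness, away from the boundary of the domain and up to one logarithmic factor
in $N$. The best possible rate is the one obtained by cutting the Fourier transform
into a fixed system of needles and keeping the $N$ largest pieces. The key is that
cancellation between neurons, however large their weights, cannot spread the
spectrum over more than a constant times $N$ needles per octave.

As applications we find the exact approximation exponent for smooth functions of
a few variables restricted to a polytope. We show that one hidden layer suffers
from the curse of dimensionality for functions which depend locally on a single
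variable. We also separate one from two hidden layers by a superexponential factor
for the uniform distribution on the cube, with no condition on the weights.
\end{abstract}

\noindent
{\itshape Keywords:} curse of dimensionality, depth separation, local
dimensionality, projection pursuit, rate of approximation, ridge functions.

\section{Introduction}

\subsection{Nonparametric regression}
Let $(X,Y)$ be a random vector in $\Rd\times\R$ with regression function
$m(x)=\mathbf{E}\{Y|X=x\}$. An estimate $m_n$ based on $n$ independent copies of
$(X,Y)$ is judged by its $L_2$ error $\int|m_n-m|^2\,d\mathbf{P}_X$. Let $p=q+s$
with $q\in\N_0$ and $0<s\le1$. A function is \emph{$(p,C)$-smooth} if its partial
derivatives of order $q$ are H\"older continuous with exponent $s$ and constant $C$.
Over such functions the minimax rate is $n^{-2p/(2p+d)}$ \cite{Sto82}, which is slow
for large $d$.

\subsection{Low local dimensionality}
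Kohler, Krzy\.zak and Langer \cite{KKL} consider functions of the type
\begin{equation}\label{eq:local}
m(x)=\sum_{i=1}^{K_2}f_i(x_{J_i})\cdot\one_{P_i}(x),\qquad |J_i|\le d^*,
\end{equation}
where $x_J$ consists of the components of $x$ with index in $J$. Thus different small
sets of variables matter in different regions. Suppose the $f_i$ are $(p,C)$-smooth
and each $P_i$ is an intersection of $K_1$ half spaces. They show that a least
squares estimate then attains the rate $n^{-2p/(2p+d^*)}$ up to a logarithmic factor.
Their networks are sums of $N$ small fully connected networks. Each of these has
more than $d$ neurons per layer and a depth which grows with $d$ and $K_1$.

\subsection{Is depth necessary?}
A network with one hidden layer is a sum of \emph{ridge functions},
\begin{equation}\label{eq:ridge}
g(x)=\sum_{i=1}^N g_i(a_i^Tx),
\end{equation}
and so is a projection pursuit fit \cite{FS81}. Each summand is \emph{globally} of
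low dimension. The question is whether a function which is \emph{locally} of low
dimension can be assembled efficiently from such summands.

Counting arguments do not answer this. They produce a hard function in a large class,
whereas the indicator of a polytope is a single explicit function. The natural tool is
the Fourier transform, since the spectrum of \eqref{eq:ridge} lies on $N$ lines. But
$g$ is only required to be accurate on a bounded domain. After localization, the
spectrum of each summand has tails everywhere, and the summands may be arbitrarily much
larger than their sum. For instance,
\[
\lambda\cdot\big(\varphi(x^{(1)}+x^{(2)}/\lambda)-\varphi(x^{(1)})\big)
\to x^{(2)}\varphi'(x^{(1)})\qquad(\lambda\to\infty).
\]
Such cancellation can change the rate. Oskolkov \cite{Osk99} showed that for harmonic
functions in the disc, $N$ freely chosen directions do almost as well as $N^2$ equally
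spaced ones.

\subsection{Main results}
We show that in the interior of the domain cancellation does not improve the exponent.
Divide the frequency space into dyadic shells, and each shell into radial needles of
width about one. Theorem \ref{th1} compares, in both directions, the best approximation
by $N$ ridge functions with the approximation which keeps the largest needles. For a
function $f$ of positive Sobolev smoothness supported inside the domain, it follows that
the exponent of best ridge approximation in $L_2$ is
\[
\frac1{q(f)}-\frac12,\qquad\text{where}\quad
q(f)=\inf\Big\{q>0:\sum_{\text{needles }T}\|\hat f\|_{L_2(T)}^q<\infty\Big\}.
\]
No optimization over directions or weights is left in this formula.

We then apply the method to \eqref{eq:local}. For a polytope in general position, the
squared error of one hidden layer is $N^{-\beta}$ up to a logarithmic factor, where
\begin{equation}\label{eq:beta}
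\beta=\min\Big\{\frac{2p}{d^*-1},\ \frac{2p+K_1}{d^*+K_1-1},\ \frac{K_1}{K_1-1}\Big\}
\end{equation}
and a fraction with denominator zero is infinite (Theorem \ref{th3}). So the rate
saturates as soon as two faces meet. For regions which need not be polytopes, local
dimension one does not prevent the curse of dimensionality (Theorem \ref{th4}). Finally,
there is a function on the unit cube which two hidden layers represent with $3d^4$ neurons
and which $d^d$ ridge functions cannot approximate (Theorem \ref{th5}). Similar lower
bounds hold for sums of networks of any depth whose first layers are narrow.

\subsection{Discussion of related results}
For background on ridge functions and shallow networks see \cite{DHP21,Pin15}.
Barron \cite{Bar93} gave a Fourier condition which is sufficient for the rate $N^{-1/2}$.
Maiorov \cite{Mai99} showed that the worst case over a Sobolev ball of order $p$ is
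$N^{-p/(d-1)}$. The sharp results for individual functions or small classes which we know
of rely on symmetry. They concern radial and harmonic functions in the plane
\cite{DJ89,Osk97,Osk99} and classes of radial functions \cite{KLM08}. We know of no
earlier converse theorem for general functions and unrestricted sums \eqref{eq:ridge}.

The needles are the frequency tiles of the ridgelets of Cand\`es \cite{Can99}, and the
direct half of Theorem \ref{th1} is a variant of ridgelet approximation. Donoho
\cite{Don01} showed that a single ridge function has a sparse ridgelet expansion. This
carries over to sums as long as the summands are controlled in norm. What is new here is
a converse which uses only the norm of the sum. Cand\`es \cite{Can01} showed that a cut
along one hyperplane costs ridgelets nothing, which agrees with the absence of saturation
for $K_1=1$ in \eqref{eq:beta}. A qualitative limitation of one hidden layer for the
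indicator of a cube goes back to \cite{CLM94}. Imaizumi and Fukumizu \cite{IF19} compare
deep networks for piecewise smooth functions with linear estimates.

Eldan and Shamir \cite{ES16} introduced the argument that the spectrum of a shallow network
lies in few tubes. They need no bound on the weights, because the square root of their
design density has a compactly supported Fourier transform. No design with bounded support
has this property. Daniely \cite{Dan17} works on a product of spheres and assumes
exponentially bounded weights.

Our proof uses three known ideas. Polynomial projection on a ball preserves ridge functions
\cite{LS75,Pet98}. Averaging an operator over translations is familiar from denoising
\cite{CD95}. Short filters which reproduce a finite-dimensional shift-invariant space, their
convolution powers, and their link with Christoffel functions appear in \cite{JN10,Ost24}.

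\subsection{Notation}
Throughout, $d\ge2$ and $\Omega\subset\Rd$ is bounded, open and nonempty. We write $|x|$ for
the Euclidean norm and $|U|$ for the Lebesgue measure of $U$, or for its cardinality if $U$
is finite. $B$ is the open unit ball and $\Sp$ the unit sphere. The norm of $L_2(U)$ is
$\|\cdot\|_U$, and $\|\cdot\|=\|\cdot\|_{\Rd}$. We set $e_\xi(x)=e^{i\xi^Tx}$ and
$\hat f(\xi)=(2\pi)^{-d/2}\int f\,\overline{e_\xi}\,dx$. The Sobolev space of order $s$ on $\Rd$
is $H^s$. Functions may be complex valued; for a real target one takes real parts of the
approximations. Positive constants $c,c_1,c_2,\dots$ do not depend on $N$, and $c$ may change
from line to line. They may depend on $d$ and $\Omega$, and they are integers when they occur
in an index.

\subsection{Outline}
Section \ref{se2} defines the networks and the needles. Section \ref{se3} contains the main
result, and Section \ref{se4} the consequences for low local dimensionality. All proofs are in
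the Supplement, which follows the references.

\section{Shallow networks and needles}\label{se2}

\begin{definition}
For $1\le k<d$ let $\RR_{N,k}$ be the set of all functions
\[
g(x)=\sum_{i=1}^Ng_i(A_ix),
\]
where $A_i\in\R^{k\times d}$ and the $g_i$ are Borel measurable and locally bounded. Let
$\RR_{0,k}=\{0\}$, and put
\[
E_{N,k}(f,\Omega)=\inf_{g\in\RR_{N,k}}\|f-g\|_\Omega .
\]
For $k=1$ we write $\RR_N$ and $E_N$.
\end{definition}

The set $\RR_N$ contains every network with one hidden layer of $N$ neurons, whatever the
weights and the (measurable, locally bounded) activation function. Nothing is lost by
allowing arbitrary $g_i$: there is an analytic squashing function for which $3N$ neurons
approximate any sum of $N$ continuous ridge functions arbitrarily well \cite{MP99}. The set
$\RR_{N,k}$ contains every sum of $N$ networks of arbitrary depth with $k$ neurons in the first
hidden layer. In particular it contains the architecture of \cite{KKL} with width $k$.

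\begin{definition}
The \emph{shells} are $S_0=\{|\xi|\le1\}$ and $S_j=\{2^{j-1}<|\xi|\le2^j\}$ for $j\ge1$. For
$j\ge1$ fix a maximal $2^{-j}$-separated set $\Theta_j\subset\Sp$. The \emph{needle} $T_{j,\theta}$
consists of all $\xi\in S_j$ for which $\theta$ is the point of $\Theta_j$ closest to $\xi/|\xi|$, with
ties broken by a fixed order. The ball $S_0$ counts as a single needle. For $f\in L_2(\Rd)$ let
\begin{align*}
\tau_N(f)&=\inf\{\|\hat f\|_{\Rd\setminus\Gamma}:\ \Gamma\text{ is a union of at most $N$ needles}\},\\
\tau^*_N(f)&=\inf\{\|\hat f\|_{\Rd\setminus\Gamma}:\ \Gamma\text{ is a union of needles, at most $N$ from each shell}\}.
\end{align*}
\end{definition}

The needles form a fixed partition of $\Rd$, so both quantities are found by sorting the numbers
$\|\hat f\|_T$. For every $j\ge0$ we have
\begin{equation}\label{eq:tau}
\tau^*_N(f)\le\tau_N(f)\qquad\text{and}\qquad
\tau_{(j+1)N}(f)\le\tau_N^*(f)+\|\hat f\|_{\{|\xi|>2^j\}} .
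\end{equation}

\section{Main result}\label{se3}

\begin{theorem}\label{th1}
Let $M>0$ and $\chi\in C_c^\infty(\Omega)$. There is a constant $c_1$, depending only on $d$, $\Omega$,
$M$ and $\chi$, such that the following holds for all $N\ge1$.

\noindent{\bfseries a)} For every $f\in L_2(\Rd)$,
\[
E_{c_1N}(f,\Omega)\le c_1\cdot\max_{0\le i\le N}\Big(\frac{i+1}N\Big)^M\tau_i(f).
\]
{\bfseries b)} For every $f\in L_2(\Omega)$,
\[
\tau^*_{c_1N}(\chi f)\le c_1\cdot\max_{0\le i\le N}\Big(\frac{i+1}N\Big)^ME_i(f,\Omega).
\]
\end{theorem}

Since $M$ is arbitrary, the maxima preserve every polynomial rate.

\begin{corollary}\label{cor1}
Let $f\in H^s$ for some $s>0$, and let $\alpha>0$.

\noindent{\bfseries a)} If $f$ has compact support in $\Omega$, then
\[
\tau_N(f)=O(N^{-\alpha})\ \Longrightarrow\ E_N(f,\Omega)=O(N^{-\alpha})\ \Longrightarrow\
\tau_N(f)=O\big((N/\log N)^{-\alpha}\big).
\]
In particular,
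\[
\sup\{\gamma\ge0: E_N(f,\Omega)=O(N^{-\gamma})\}=\frac1{q(f)}-\frac12 .
\]
{\bfseries b)} Suppose that every point of $\overline\Omega$ has a bounded open neighborhood $U$ with
$E_N(f,U)=O(N^{-\alpha})$. Then $E_N(f,\Omega)=O((N/\log N)^{-\alpha})$.
\end{corollary}

\begin{remark}
Part a) contains a converse to results of Barron's type. The exponent is at least $1/2$ if and
only if $\sum_T\|\hat f\|_T^q<\infty$ for all $q>1$. Part b) says that the exponent is a local
property of $f$, although ridge functions are not localized.
\end{remark}

\begin{remark}
The cutoff $\chi$ in Theorem \ref{th1} b) means that singularities on $\partial\Omega$ are not seen.
The harmonic functions of \cite{Osk99} have all their singularities there. The logarithm in
Corollary \ref{cor1} is the number of relevant shells in \eqref{eq:tau}. All our lower bounds on
$E_N$ apply to each fixed activation function, whereas the upper bounds use the freedom to choose
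the $g_i$.
\end{remark}

Theorem \ref{th1} b) rests on the following property of sums of ridge functions. Its right-hand side
involves only the sum $g$, and not the summands.

\begin{theorem}\label{th2}
Let $M>0$ and $\chi\in C_c^\infty(\Omega)$. There is a constant $c_2=c_2(d,\Omega,M,\chi)$ with the following
property. For all $N,L\in\N$ and all $g\in\RR_N$ there is a union $\Gamma$ of needles, at most
$c_2NL^{d-1}$ from each shell, such that
\[
\|\widehat{\chi g}\|_{\Rd\setminus\Gamma}\le c_2\cdot L^{-M}\cdot\|g\|_\Omega .
\]
\end{theorem}

\begin{proof}[Outline of the proof of Theorem \ref{th2}]
Fix the directions of $g$. On each ball of a small radius $r$, consider the least squares projection
onto all sums of ridge functions with these directions. Average these projections over the center of
the ball. The average is a Fourier multiplier with values in $[0,1]$. It acts locally and reproduces $g$.
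A dimension count shows that, after a further average over the radius, the multiplier exceeds $1/4$ on at
most $cNr^{1-d}$ needles per shell. Now apply the operator $L$ times to $\one_\Omega g$, with $r$ of order
$1/L$. This leaves $g$ unchanged on the support of $\chi$, and it damps all other frequencies exponentially.
\end{proof}

\section{Application to low local dimensionality}\label{se4}

We begin with a single term of \eqref{eq:local}. Let
\[
P=\{x\in\Rd:\ a_i^Tx\le b_i\text{ for }i=1,\dots,K_1\},
\]
where $K_1\ge1$, the vectors $a_i$ are linearly independent, and the $K_1$ hyperplanes have a common point
in $\Omega$.

\begin{theorem}\label{th3}
{\bfseries a)} Let $|J|=d^*\ge1$. Assume that $a_1,\dots,a_{K_1}$ and the unit vectors with index in $J$ are
linearly independent. Let $\mathcal F$ be the set of $(p,C)$-smooth $f:\R^{d^*}\to[-1,1]$, and let $\beta$ be
given by \eqref{eq:beta}. Then for $N\ge2$
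\[
c_3\cdot N^{-\beta}\le\sup_{f\in\mathcal F}E_N\big(f(x_J)\one_P(x),\Omega\big)^2
\le c_4\cdot(\log N)^{c_5}\cdot N^{-\beta}.
\]
{\bfseries b)} For $1\le k<K_1$ and $N\ge1$ we have
$E_{N,k}(\one_P,\Omega)^2\ge c_6\cdot N^{-K_1/(K_1-k)}$.
\end{theorem}

\begin{remark}
The deep networks of \cite{KKL} reach squared error $N^{-2p/d^*}$ with $O(N)$ neurons. One has
$\beta<2p/d^*$ exactly when $2p/d^*>K_1/(K_1-1)$. In that range no activation function lets one hidden layer
keep up with them.

Let $X$ be uniform on $\Omega$ and $m=\one_P$. The rate in \cite{KKL} comes from an oracle inequality whose
right-hand side is, up to logarithms, the minimum over $N$ of $N/n$ plus the squared approximation error.
Their rate for this $m$ can be made arbitrarily close to $1/n$. For subnetworks of width $k<K_1$ and any
depth, part b) gives
\[
\inf_{N\ge1}\Big(\frac Nn+E_{N,k}(\one_P,\Omega)^2\Big)\ge c\cdot n^{-K_1/(2K_1-k)}.
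\]
So for a polytope with a vertex in $\Omega$, an oracle inequality of this kind yields their rates for all $p$
only if the width is at least $d$.
\end{remark}

Next we allow regions which are not single polytopes. The function $\min_jf(x^{(j)})$ is continuous. It has
the form \eqref{eq:local} with $d^*=1$ and $K_2=d$, where the $j$-th region is the set on which $j$ is the first
index attaining the minimum.

\begin{theorem}\label{th4}
Let $p,C>0$ and $1\le k<d$. For every $N\ge1$ there is a $(p,C)$-smooth $f:\R\to[0,1]$ such that
$m(x)=\min_{1\le j\le d}f(x^{(j)})$ satisfies
\[
E_{N,k}\big(m,(0,1)^d\big)^2\ge c_7\cdot N^{-2p/(d-k)} .
\]
\end{theorem}

\begin{remark}
For $k=1$ this is the exponent for a full Sobolev ball in $d$ variables \cite{Mai99}. Let $X$ be uniform on the
cube. Every estimate with one hidden layer of at most $n^\gamma$ neurons then has worst-case $L_2$ error at least
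$c_7\,n^{-2p\gamma/(d-1)}$ on this class, however it is trained or regularized. On the other hand, $m$ is a
composition of univariate smooth functions and bivariate Lipschitz functions. By \cite{Sch20}, deep networks
therefore attain $\max\{n^{-2p/(2p+1)},n^{-1/2}\}$ up to a logarithmic factor, for every $d$.
\end{remark}

The method also gives bounds which are explicit in $d$.

\begin{theorem}\label{th5}
For all sufficiently large $d$ there is a function $F:\Rd\to\{-1,0,1\}$ with the following properties. For any
squashing function, $F$ can be approximated arbitrarily well in $L_2((0,1)^d)$ by networks with two hidden layers
and at most $3d^4$ neurons. But
\[
E_{N,k}\big(F,(0,1)^d\big)^2\ge0.9\qquad\text{for all }N\le d^d\text{ and }1\le k\le d/10 .
\]
\end{theorem}

\newpage
\appendix
\begin{center}{\LARGE\bfseries Supplementary material}\end{center}

\section{Auxiliary results}\label{seA}

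\subsection{Local least squares projections}
Fix $N\ge1$ and $A_1,\dots,A_N\in\R^{k\times d}$. Enlarging the row spaces if necessary, we may assume that each
$A_i$ has orthonormal rows. Let $\G$ be the linear space of all sums $\sum_ig_i(A_ix)$ with these matrices. It is
invariant under translations and dilations. Let $V$ be the closure of $\G$ in $L_2(B)$, let $\Pi$ be the orthogonal
projection onto $V$, and define
\[
\Lambda(\xi)=\frac{\|\Pi e_\xi\|_B^2}{|B|}\qquad(\xi\in\Rd).
\]
Then $0\le\Lambda\le1$. Since $|e_\xi-e_{\xi'}|\le|\xi-\xi'|$ on $B$, the function $\sqrt\Lambda$ has Lipschitz
constant $1$. Hence
\begin{equation}\label{eq:lip}
|\Lambda(\xi)-\Lambda(\xi')|\le2|\xi-\xi'| .
\end{equation}

\begin{lemma}\label{le1}
Let $u>0$ and let $\ell\ge6u$ be an integer. There is a function $\Lambda_\ell\ge0$ with
\[
\Lambda(\xi)\le\Lambda_\ell(\xi)+4^{-\ell}\quad(|\xi|\le u)\qquad\text{and}\qquad
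\int_{\Rd}\Lambda_\ell\le\frac{(2\pi)^dN(\ell+1)^k}{|B|}.
\]
In particular, $\int_{|\xi|\le u}\Lambda\le cNu^k$ for $u\ge1$, where $c$ depends only on $d$.
\end{lemma}

\begin{proof}
Let $\mathcal P_\ell\subset L_2(B)$ be the polynomials of degree at most $\ell$, with orthogonal projection $Q_\ell$.
Let $C_i$ be the orthogonal projection onto the functions of $A_ix$. This is the conditional expectation given
$A_ix$ under the uniform distribution on $B$.

After a rotation, write $x=(t,z)$ with $t=A_ix$. Given $t$, the vector $z$ is distributed as $\sqrt{1-|t|^2}\,Z$,
where $Z$ is uniform in the unit ball of $\R^{d-k}$. For multi-indices $\mu,\nu$, with $\nu$ of total degree $j$,
this gives
\[
C_i(t^\mu z^\nu)=t^\mu(1-|t|^2)^{j/2}\,\mathbf E Z^\nu .
\]
The right-hand side vanishes for odd $j$. So $C_i$ maps $\mathcal P_\ell$ into the space $\mathcal P_{\ell,i}$ of
polynomials of degree at most $\ell$ in $A_ix$. Being self-adjoint, $C_i$ therefore commutes with $Q_\ell$.

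It follows that $Q_\ell$ maps every function of $A_ix$ into $\mathcal P_{\ell,i}$. Hence it maps $V$ into
$V_\ell=\sum_i\mathcal P_{\ell,i}\subset V$. Consequently
\[
V=V_\ell\oplus(V\cap\mathcal P_\ell^\perp)\qquad\text{and}\qquad\dim V_\ell\le N(\ell+1)^k .
\]
Let $\Pi_\ell$ be the projection onto $V_\ell$ and put $\Lambda_\ell(\xi)=\|\Pi_\ell e_\xi\|_B^2/|B|$. For $|\xi|\le u$,
Taylor's formula gives
\[
\Lambda(\xi)-\Lambda_\ell(\xi)\le\frac{\|e_\xi-Q_\ell e_\xi\|_B^2}{|B|}
\le\Big(\frac{u^{\ell+1}}{(\ell+1)!}\Big)^2\le\Big(\frac{eu}{\ell+1}\Big)^{2\ell+2}\le4^{-\ell}.
\]
Plancherel's theorem, applied to an orthonormal basis of $V_\ell$ extended by zero, gives
$\int\Lambda_\ell=(2\pi)^d\dim V_\ell/|B|$. For the last assertion take $\ell=\lceil6u\rceil$ and note that
$u^d4^{-6u}$ is bounded.
\end{proof}

For $r>0$ and $y\in\Rd$ let $\Pi_{r,y}$ be the orthogonal projection of $L_2(\Rd)$ onto the closure of
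$\{\one_{y+rB}\,g:g\in\G\}$. Define the operator $W_r$ on $L_2(\Rd)$ by
\[
\widehat{W_rf}(\xi)=\Lambda(r\xi)\hat f(\xi).
\]

\begin{lemma}\label{le2}
{\bfseries a)} For $f,\varphi\in L_2(\Rd)$,
\[
\langle W_rf,\varphi\rangle=\frac1{|rB|}\int_{\Rd}\langle\Pi_{r,y}f,\varphi\rangle\,dy .
\]
{\bfseries b)} Let $U$ be bounded and measurable, and let $g\in\G$. If $f\in L_2(\Rd)$ equals $g$ a.e.\ on $U+2rB$,
then $W_rf=g$ a.e.\ on $U$.
\end{lemma}

\begin{proof}
a) Let $(\phi_i)$ be an orthonormal basis of $V$, extended by zero outside $B$. By the invariance of $\G$, the functions
$r^{-d/2}\phi_i((\cdot-y)/r)$ form an orthonormal basis of the range of $\Pi_{r,y}$. Plancherel's theorem in $y$ gives
\[
\int\|\Pi_{r,y}f\|^2dy=\sum_i(2\pi)^dr^d\int|\hat f(\xi)|^2|\hat\phi_i(r\xi)|^2d\xi
=|rB|\int|\hat f(\xi)|^2\Lambda(r\xi)\,d\xi,
\]
because $(2\pi)^d\sum_i|\hat\phi_i(\xi)|^2=\|\Pi e_\xi\|_B^2$. This is the assertion for $\varphi=f$. The general case
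follows by polarization.

b) Let $\varphi$ vanish outside $U$. If $y+rB$ meets $U$, it is contained in $U+2rB$, and so
$\Pi_{r,y}f=\one_{y+rB}\,g$. Therefore
\[
\langle\Pi_{r,y}f,\varphi\rangle=\int_{y+rB}g\,\overline\varphi .
\]
If $y+rB$ does not meet $U$, both sides vanish. Integrating over $y$ gives
$\langle W_rf,\varphi\rangle=\int g\,\overline\varphi$.
\end{proof}

\subsection{Geometry of the needles}
The spherical caps $\{\omega\in\Sp:|\omega-\theta|<2^{-j-1}\}$, $\theta\in\Theta_j$, are disjoint and have area at least
$c2^{-j(d-1)}$. Hence $|\Theta_j|\le c2^{j(d-1)}$ and $|T_{j,\theta}|\ge c2^j$. By the maximality of $\Theta_j$,
\begin{equation}\label{eq:dir}
\big|\xi/|\xi|-\theta\big|\le2^{-j}\qquad(\xi\in T_{j,\theta}).
\end{equation}

\begin{lemma}\label{le3}
A ball of radius $w\ge1$ meets at most $cw^{d-1}$ needles.
\end{lemma}

\begin{proof}
Let $\xi_0$ be its center. If $|\xi_0|\le4w$, the ball meets only shells with $2^j\le10w$. These contain at most
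$cw^{d-1}$ needles altogether. Otherwise it meets at most three shells, and $2^j$ is comparable to $|\xi_0|$ for each of
them. If it meets $T_{j,\theta}$, then \eqref{eq:dir} shows that $\theta$ lies within $cw2^{-j}$ of $\xi_0/|\xi_0|$. There
are at most $cw^{d-1}$ such points of $\Theta_j$.
\end{proof}

\section{Proof of Theorem \ref{th2}}
We use Section \ref{seA} with $k=1$ and the directions of $g$, so that $g\in\G$. Fix $0<\delta\le1/48$ with
$\supp\chi+\delta B\subset\Omega$, and set
\[
r=\frac{\delta}{2L}\le\frac1{96},\qquad \bar\Lambda(\xi)=2\int_{1/2}^1\Lambda(t\xi)\,dt .
\]
The function $\bar\Lambda$ takes values in $[0,1]$ and satisfies \eqref{eq:lip}. Let $\Gamma$ be the union of all needles
which contain a point $\xi$ with $\bar\Lambda(r\xi)>1/4$.

In the \emph{first step} we count the needles of $\Gamma$ in a shell $S_j$, $j\ge1$. Put $u=r2^j$. If $u<1$, the whole
shell has at most $cr^{1-d}$ needles. So let $u\ge1$, and define
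\[
\kappa(\omega)=\frac1u\int_{u/4}^u\Lambda(t\omega)\,dt\qquad(\omega\in\Sp).
\]
By \eqref{eq:lip}, $\kappa$ has Lipschitz constant at most $u$. Polar coordinates and Lemma \ref{le1} give
\begin{equation}\label{eq:kappa}
\int_{\Sp}\kappa(\omega)\,d\omega\le\frac1u\Big(\frac4u\Big)^{d-1}\int_{|\xi|\le u}\Lambda\le cNu^{1-d}.
\end{equation}
Suppose $\xi\in T_{j,\theta}$ and $\bar\Lambda(r\xi)>1/4$. Write $r\xi=v\omega_0$ with $\omega_0\in\Sp$ and $u/2<v\le u$. Then
\[
\kappa(\omega_0)\ge\frac1u\int_{v/2}^v\Lambda(t\omega_0)\,dt=\frac v{2u}\bar\Lambda(r\xi)>\frac1{16}.
\]
If $|\omega-\theta|<2^{-j-1}$, then \eqref{eq:dir} gives $u|\omega-\omega_0|\le3r/2\le1/64$. Hence $\kappa\ge1/32$ on the
cap around $\theta$. These caps are disjoint. By \eqref{eq:kappa} the number of such $\theta$ is at most
\[
cNu^{1-d}2^{j(d-1)}=cNr^{1-d}\le c_2NL^{d-1}.
\]

In the \emph{second step} we damp the remaining frequencies. The operator $\bar W=2\int_{1/2}^1W_{tr}\,dt$ has the multiplier
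$\bar\Lambda(r\xi)$. Lemma \ref{le2} b) holds for $\bar W$ as well, since $U+2trB\subset U+2rB$ for $t\le1$. Put
\[
G=\bar W^L(\one_\Omega g).
\]
We have $\one_\Omega g=g$ on $\supp\chi+2LrB$. So $L$ applications of Lemma \ref{le2} b) show that $G=g$ a.e.\ on $\supp\chi$.

Let $\Xi=\{\xi:\bar\Lambda(r\xi)>1/2\}$. Since $\hat G(\xi)=\bar\Lambda(r\xi)^L\,\widehat{\one_\Omega g}(\xi)$, we have
\[
\|\hat G\|_{\Rd\setminus\Xi}\le2^{-L}\|g\|_\Omega\qquad\text{and}\qquad\|\hat G\|_\Xi\le\|g\|_\Omega .
\]

In the \emph{third step} we multiply by $\chi$. If $\xi\notin\Gamma$ and $|\eta-\xi|\le L$, then
$\bar\Lambda(r\eta)\le1/4+2rL\le1/2$. So every point of $\Xi$ has distance more than $L$ from every point outside $\Gamma$.
Moreover,
\[
\widehat{\chi g}=\widehat{\chi G}
=(2\pi)^{-d/2}\big(\hat\chi*(\one_{\Rd\setminus\Xi}\,\hat G)+\hat\chi*(\one_\Xi\,\hat G)\big).
\]
Outside $\Gamma$, the second convolution involves $\hat\chi(\eta)$ only for $|\eta|>L$. Young's inequality gives
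\[
\|\widehat{\chi g}\|_{\Rd\setminus\Gamma}
\le\Big(2^{-L}\int|\hat\chi|+\int_{|\eta|>L}|\hat\chi|\Big)\|g\|_\Omega\le c_2L^{-M}\|g\|_\Omega ,
\]
because $\hat\chi$ is a Schwartz function. \hfill$\Box$

\section{Proofs of Theorem \ref{th1} and Corollary \ref{cor1}}

For a needle $T$ define $f_T$ by $\hat f_T=\one_T\hat f$.

\begin{lemma}\label{le4}
Let $f\in L_2(\Rd)$. For every needle $T\ne S_0$ there are functions $g_{T,\nu}\in\RR_1$, $\nu\in\Z^{d-1}$, with
$f_T=\sum_\nu g_{T,\nu}$ uniformly on $\Omega$. For every $M>0$ and every finite family $\mathcal T$ of such needles,
\[
\Big\|\sum_{T\in\mathcal T}g_{T,\nu}\Big\|_\Omega\le c(1+|\nu|)^{-M}\Big(\sum_{T\in\mathcal T}\|\hat f\|_T^2\Big)^{1/2},
\]
where $c=c(d,\Omega,M)$.
\end{lemma}

\begin{proof}
Choose $b\ge1$ with $\Omega\subset bB$. Choose $\psi\in C_c^\infty((-2b,2b)^{d-1})$ with $\psi(y)=1$ for $|y|\le b$.
Let $T=T_{j,\theta}$, and use orthonormal coordinates $x=(s,y)$, $\xi=(t,\eta)$ whose first axis is $\theta$. By
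\eqref{eq:dir} we have $2^{j-2}\le t\le2^j$ and $|\eta|\le1$ on $T$.

For $\xi\in T$ put $\lambda=t2^{-j}/b$, which lies in $[1/(4b),1/b]$. The cube $(-\pi/\lambda,\pi/\lambda)^{d-1}$ contains the
support of $\psi$. Expanding $\psi(y)e^{i\eta^Ty}$ in a Fourier series on this cube gives
\[
e^{i\eta^Ty}=\sum_{\nu\in\Z^{d-1}}\gamma_\nu(\xi)e^{i\lambda\nu^Ty}\quad(|y|\le b),\qquad
\gamma_\nu(\xi)=\Big(\frac\lambda{\sqrt{2\pi}}\Big)^{d-1}\hat\psi(\lambda\nu-\eta).
\]
Here $|\gamma_\nu(\xi)|\le c(1+|\nu|)^{-M-d}$, uniformly in $T$ and $\xi\in T$. Inserting the series into the Fourier inversion
formula yields $f_T=\sum_\nu g_{T,\nu}$ uniformly on $\Omega$, where
\[
g_{T,\nu}(x)=\varphi_{T,\nu}\big(s+2^{-j}\nu^Ty/b\big),\qquad
\varphi_{T,\nu}(z)=(2\pi)^{-d/2}\int_T\hat f(\xi)\gamma_\nu(\xi)e^{itz}\,d\xi .
\]
These are continuous ridge functions. Plancherel's theorem in $t$ and the Cauchy--Schwarz inequality in $\eta$ give
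$\|\varphi_{T,\nu}\|_\R\le c(1+|\nu|)^{-M-d}\|\hat f\|_T$.

It remains to show that different needles are almost orthogonal. Take a radial Schwartz function $w$ with $w\ge1$ on $bB$ and
$\supp\hat w\subset B$. A suitable multiple of any nonzero radial $w$ with $0\le\hat w\in C_c^\infty(B/b)$ will do. Integrating
first over $s$, we get
\[
\|wg_{T,\nu}\|^2\le\|\varphi_{T,\nu}\|_\R^2\int\sup_s|w(s,y)|^2dy\le c(1+|\nu|)^{-2M-2d}\|\hat f\|_T^2 .
\]
The function $g_{T,\nu}$ is a superposition of exponentials with frequencies $(t,\lambda\nu)$, where $(t,\eta)\in T$. So the
Fourier transform of $wg_{T,\nu}$ is supported within distance $|\nu|+2$ of $T$. For fixed $\nu$, Lemma \ref{le3} shows that each
frequency belongs to at most $c(1+|\nu|)^{d-1}$ of these supports. Hence
\[
\Big\|\sum_{T\in\mathcal T}g_{T,\nu}\Big\|^2_\Omega\le\Big\|\sum_{T\in\mathcal T}wg_{T,\nu}\Big\|^2
\le c(1+|\nu|)^{d-1}\sum_{T\in\mathcal T}\|wg_{T,\nu}\|^2,
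\]
and the assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
In each part let $D$ denote the maximum on the right-hand side. We may assume $D>0$, since otherwise $f=0$.

a) Let $T_1,T_2,\dots$ be the needles other than $S_0$ on which $\hat f$ does not vanish, in order of decreasing $\|\hat f\|_T$.
If there are only finitely many, missing terms below are zero. Then $\sum_{i>l}\|\hat f\|_{T_i}^2\le\tau_l(f)^2$ for all $l\ge0$.
Put
\[
N_\nu=\lfloor N(1+|\nu|)^{-d}\rfloor,\qquad g=\sum_{\nu\in\Z^{d-1}}\ \sum_{i\le N_\nu}g_{T_i,\nu}.
\]
Since $\sum_\nu N_\nu\le cN$, we have $g\in\RR_{cN}$. By the definition of $D$, we have $\tau_N(f)\le D$ and
\[
\tau_{N_\nu}(f)\le\Big(\frac N{N_\nu+1}\Big)^MD\le(1+|\nu|)^{dM}D .
\]
Lemma \ref{le4}, with $dM+d$ in place of $M$, gives
\begin{align*}
\|f-f_{S_0}-g\|_\Omega
&\le\tau_N(f)+\sum_\nu\Big\|\sum_{N_\nu<i\le N}g_{T_i,\nu}\Big\|_\Omega\\
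&\le D+c\sum_\nu(1+|\nu|)^{-dM-d}\,\tau_{N_\nu}(f)\le cD .
\end{align*}

It remains to approximate $f_{S_0}$. Let $\ell=\lfloor N^{1/(d-1)}\rfloor$ and $\Omega\subset bB$. On $\Omega$, the Taylor polynomial
of $f_{S_0}$ of degree $\ell$ has error at most
\[
c\,\frac{b^{\ell+1}}{(\ell+1)!}\,\|f\|\le cN^{-M}\tau_0(f)\le cD .
\]
Every polynomial of degree at most $\ell$ lies in $\RR_{(\ell+1)^{d-1}}\subset\RR_{cN}$. To see this, write $x=(s,y)$ and regard
$(s+\nu^Ty)^j$, $j\le\ell$, as a polynomial in $\nu$. Its coefficients are nonzero multiples of all monomials of degree $j$ in $x$.
By interpolation, they are linear combinations of its values at $\nu\in\{0,\dots,\ell\}^{d-1}$.

b) Let $2^{l_0}\le N<2^{l_0+1}$. For $0\le l\le l_0$ choose $g_l\in\RR_{2^l}$ with
\[
\|f-g_l\|_\Omega\le(N2^{-l})^MD .
\]
Put $g_{-1}=0$, and note that $\|f\|_\Omega\le N^MD$. The differences $h_l=g_l-g_{l-1}$ belong to $\RR_{2^{l+1}}$ and satisfy
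$\|h_l\|_\Omega\le c2^{(l_0-l)M}D$.

Apply Theorem \ref{th2} to $h_l$, with $L=\lceil2^{(l_0-l)/d}\rceil$ and with $dM+d$ in place of $M$. This gives a set $\Gamma_l$ with
\[
\|\widehat{\chi h_l}\|_{\Rd\setminus\Gamma_l}\le c2^{-(l_0-l)}D .
\]
The number of needles of $\Gamma=\bigcup_l\Gamma_l$ in each shell is at most
\[
c\sum_{l=0}^{l_0}2^l\,2^{(l_0-l)(d-1)/d}=c\,2^{l_0}\sum_{l=0}^{l_0}2^{-(l_0-l)/d}\le cN .
\]
Since $\chi f=\chi(f-g_{l_0})+\sum_l\chi h_l$, we conclude that $\|\widehat{\chi f}\|_{\Rd\setminus\Gamma}\le cD$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
We use Theorem \ref{th1} with $M>\alpha$. Suppose that $E_N(f,U)=O(N^{-\alpha})$ and $\chi\in C_c^\infty(U)$. Theorem \ref{th1} b) gives
$\tau^*_N(\chi f)=O(N^{-\alpha})$. Since $\chi f\in H^s$, we have $\|\widehat{\chi f}\|_{\{|\xi|>2^j\}}\le c2^{-js}$. Now \eqref{eq:tau}
with $j=\lceil(\alpha/s)\log_2N\rceil$ shows that
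\begin{equation}\label{eq:loc}
\tau_N(\chi f)=O\big((N/\log N)^{-\alpha}\big).
\end{equation}

a) The first implication follows from Theorem \ref{th1} a). The second is \eqref{eq:loc} with $U=\Omega$ and $\chi=1$ on $\supp f$.
For the formula, let $z_1\ge z_2\ge\dots$ be the decreasing rearrangement of the numbers $\|\hat f\|_T$. If $\sum_iz_i^q<\infty$ with
$q<2$, then $z_i=O(i^{-1/q})$, and so $\tau_N(f)=O(N^{1/2-1/q})$. Conversely, $Nz_{2N}^2\le\tau_N(f)^2$. Hence \eqref{eq:loc} implies
$\sum_iz_i^q<\infty$ whenever $1/q<\alpha+1/2$.

b) Cover $\overline\Omega$ by finitely many such neighborhoods $U_i$. Choose $\chi_i\in C_c^\infty(U_i)$ with $\sum_i\chi_i=1$ on $\Omega$.
Apply \eqref{eq:loc} and Theorem \ref{th1} a) to each $\chi_if$, and add the approximations.
\end{proof}

\section{Proofs of Theorems \ref{th3}, \ref{th4} and \ref{th5}}

To obtain lower bounds for every $N$ and without logarithms, we use Lemmas \ref{le1} and \ref{le2} directly.

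\begin{lemma}\label{le5}
Let $F\in L_2(\Rd)$ vanish outside $U$, where $U+2rB\subset\Omega$. Let $R>0$ and let $\ell\ge6rR$ be an integer. Then
\[
E_{N,k}(F,\Omega)^2\ge\int_{|\xi|\le R}|\hat F|^2-4^{-\ell}\|F\|^2
-\frac{N(\ell+1)^k}{|rB|}\cdot(2\pi)^d\sup_\xi|\hat F(\xi)|^2 .
\]
\end{lemma}

\begin{proof}
Let $g\in\RR_{N,k}$, and define $\Lambda$ from its matrices. For $y\in U+rB$ the ball $y+rB$ lies in $\Omega$. For all other $y$, the function
$F$ vanishes on this ball. By Lemma \ref{le2} a),
\begin{align*}
\|F-g\|_\Omega^2&\ge\frac1{|rB|}\int_{U+rB}\|F-g\|^2_{y+rB}\,dy
\ge\frac1{|rB|}\int_{\Rd}\big(\|F\|^2_{y+rB}-\|\Pi_{r,y}F\|^2\big)dy\\
&=\int|\hat F(\xi)|^2\big(1-\Lambda(r\xi)\big)d\xi .
\end{align*}
The integrand is nonnegative. Restrict the integral to $|\xi|\le R$ and apply Lemma \ref{le1} with $u=rR$.
\end{proof}

Call a finitely supported array $(z_l)_{l\in\Z^d}$ \emph{$H$-flat} if
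\[
\sup_{\theta\in\Rd}\Big|\sum_lz_le^{il^T\theta}\Big|^2\le H\sum_l|z_l|^2 .
\]
A tensor product of flat sequences is flat, with the product of their constants. If $L$ is a power of two, the Rudin--Shapiro signs
$\epsilon_0,\dots,\epsilon_{L-1}\in\{-1,1\}$ form a $2$-flat sequence \cite{Rud59}.

\begin{lemma}\label{le6}
Let $U\subset\Omega$ be compact, and let $0\ne\Psi\in L_2(\Rd)$ vanish outside $[0,1]^d$. Let $0<h\le1$, let $(z_l)$ be $H$-flat, and suppose
that $F(x)=\sum_lz_l\Psi(x/h-l)$ vanishes outside $U$. Then
\[
E_{N,k}(F,\Omega)^2\ge\|F\|^2/2\qquad\text{for }N\le c\,h^{-(d-k)},
\]
where $c>0$ depends only on $d$, $H$, $\Psi$, $U$ and $\Omega$.
\end{lemma}

\begin{proof}
We have $\|F\|^2=h^d\|\Psi\|^2\sum_l|z_l|^2$. Flatness therefore gives
\[
|\hat F(\xi)|^2\le Hh^d\,|\hat\Psi(h\xi)|^2\,\|F\|^2/\|\Psi\|^2 .
\]
Hence $\sup|\hat F|^2\le ch^d\|F\|^2$. Also, if $R$ is a large enough constant multiple of $1/h$, then
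$\int_{|\xi|>R}|\hat F|^2\le\|F\|^2/8$. Lemma \ref{le5}, with a fixed $r$ and $\ell=\lceil6rR\rceil+2$, yields
\[
E_{N,k}(F,\Omega)^2\ge\big(1-\tfrac18-\tfrac1{16}-cNh^{d-k}\big)\|F\|^2 .\qedhere
\]
\end{proof}

We shall use two further observations.
\begin{itemize}
\item[(i)] The form of $g\in\RR_{N,k}$ is preserved by an affine change of variables, and by fixing some of the variables.
\item[(ii)] Let $\Delta$ be the product of the backward differences with step $h$ in $t$ distinct coordinates. Then $\Delta$ maps $\RR_{N,k}$
into itself. Hence $E_{N,k}(\Delta f,\Omega')\le2^tE_{N,k}(f,\Omega)$ whenever $\Omega'-[0,h]^d\subset\Omega$.
\end{itemize}
Fix a nonzero $\psi\in C_c^\infty((0,1))$ with $\psi\ge0$. There is a constant $c_0>0$ such that $c_0h^p\sum_lz_l\prod_j\psi(u^{(j)}/h-l_j)$ is
$(p,C)$-smooth and bounded by $1$, whenever $h\le1$ and $|z_l|\le1$. This holds because the summands have disjoint supports.

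\begin{proof}[Proof of Theorem \ref{th3}]
Write $K=K_1$. Take affine coordinates $(u,v,z)$ with origin at a common point $x_0\in\Omega$ of the hyperplanes, where $u=(x-x_0)_J$ and
$v_i=b_i-a_i^Tx$. In part b) the variable $u$ is absent. The function to be approximated becomes
\[
m=f(u)\prod_{i=1}^K\one_{\{v_i\ge0\}},
\]
with $f=1$ in part b).

In the \emph{first step} we prove the lower bounds. Choose $0<b\le1$ such that $(-3b,3b)^d\subset\Omega$ in the new coordinates. Let $(s,t)$ be
one of the pairs $(d^*,0)$, $(d^*,K)$, $(0,K)$, and assume $s+t>k$. Let $L$ be a power of two and $h=b/L$. If $s=0$, take $f=1$. Otherwise take
\[
f(u)=c_0h^p\prod_{j=1}^{d^*}\ \sum_{l=0}^{L-1}\epsilon_l\,\psi(u^{(j)}/h-l).
\]
Keep $v_1,\dots,v_t$ as variables, and also $u$ if $s>0$. Fix all other variables at values in $(0,3b)$. On each such slice $m$ equals
$m'=f(u)\prod_{i\le t}\one_{\{v_i\ge0\}}$. Let $\Delta$ be the product of the backward differences in $v_1,\dots,v_t$. Then
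\[
\Delta m'=f(u)\prod_{i\le t}\one_{[0,h)}(v_i).
\]
This function vanishes outside $[0,b]^{s+t}$. It has the form required in Lemma \ref{le6}, in dimension $s+t$ and with $H=2^s$. Its squared norm
is of order $h^{2p+t}$ if $s>0$, and equals $h^t$ if $s=0$.

Choose $L$ to be a sufficiently large constant multiple of $N^{1/(s+t-k)}$, rounded up to a power of two. Fubini's theorem, (i), (ii) and
Lemma \ref{le6} give
\[
E_{N,k}(m,\Omega)^2\ge cE_{N,k}\big(m',(-3b,3b)^{s+t}\big)^2\ge cE_{N,k}\big(\Delta m',(-2b,2b)^{s+t}\big)^2\ge c\|\Delta m'\|^2 .
\]
The pair $(0,K)$ proves b). For $k=1$ the three pairs give the three exponents in \eqref{eq:beta}. A pair with $s+t=1$ corresponds to an infinite
exponent and is not needed.

In the \emph{second step} we prove the upper bound in a). Since $m$ does not depend on $z$, we may work in $\R^{d^*+K}$, on a sufficiently large cube
$(-b',b')^{d^*+K}$. There $m$ agrees with
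\[
F=(\chi f)(u)\prod_{i=1}^K\one_{[0,b']}(v_i),
\]
where $\chi\in C_c^\infty(\R^{d^*})$ is fixed.

For $\mathbf j=(j_0,\dots,j_K)\in\N_0^{K+1}$ let $Q_{\mathbf j}$ be the product of the $j_0$-th shell of $\R^{d^*}$ and the $j_i$-th shells of $\R$,
$i=1,\dots,K$. The function $\chi f$ has compact support and bounded H\"older norm of order $p$, uniformly in $f\in\mathcal F$. So it is bounded in the
Besov space $B^p_{2,\infty}$, which means that its Fourier transform has norm at most $c2^{-pj_0}$ on the $j_0$-th shell. The Fourier transform of
$\one_{[0,b']}$ is $O(1/(1+|\xi|))$. Hence
\[
\|\hat F\|^2_{Q_{\mathbf j}}\le c2^{-\mu(\mathbf j)},\qquad\text{where }\mu(\mathbf j)=2pj_0+j_1+\dots+j_K .
\]

Put $j^*=\max_ij_i$, and consider a needle which contains a point $\xi\in Q_{\mathbf j}$. Its volume is at least $c2^{j^*}$. By \eqref{eq:dir}, all its
points have the form $t\xi+\eta$ with $0\le t\le2$ and $|\eta|\le2$. So it is contained in the product of the centered balls with radii $4\cdot2^{j_i}$.
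Comparing volumes, we find that $Q_{\mathbf j}$ meets at most $c2^{\nu(\mathbf j)}$ needles, where
\[
\nu(\mathbf j)=d^*j_0+j_1+\dots+j_K-j^* .
\]

We claim that $\mu(\mathbf j)\ge\beta\,\nu(\mathbf j)$. The vector $\mathbf j$ is the sum of the $j^*$ nonzero vectors $(\one_{\{j_i\ge l\}})_i$,
$l=1,\dots,j^*$. Both $\mu$ and $\nu$ are additive along this decomposition. So it suffices to consider a nonzero $0$--$1$ vector, say with $t$ ones among
$j_1,\dots,j_K$. If $j_0=0$, the claim reads $t\ge\beta(t-1)$, which holds since $t\le K$. If $j_0=1$, it reads $2p+t\ge\beta(d^*+t-1)$. This is affine in $t$
and holds for $t=0$ and $t=K$.

Now keep all needles which meet some $Q_{\mathbf j}$ with $\mu(\mathbf j)\le\beta\log_2N$. By the claim, there are at most $cN(\log N)^{K+1}$ of them. The
squared norm of $\hat F$ on the remaining needles is at most
\[
c\sum_{\mu(\mathbf j)>\beta\log_2N}2^{-\mu(\mathbf j)}\le c(\log N)^KN^{-\beta}.
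\]
Thus $\tau_N(F)^2\le c(\log N)^{c_5}N^{-\beta}$ for all $N\ge2$. Theorem \ref{th1} a) with $M>\beta/2$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}]
Let $L\ge64$ be a power of two and $h=1/(4L)$. Put $\omega_l=(1+\epsilon_l)/2$ for $0\le l<L$, and $\omega_l=0$ otherwise. Define
\[
f(t)=c_0h^p\sum_l\omega_l\,\psi(t/h-L-l),\qquad \Psi(x)=\min_j\psi(x^{(j)}).
\]
Since $\omega_l\in\{0,1\}$ and $\psi\ge0$, we have
\[
m(x)=c_0h^p\sum_{l\in\Z^d}\omega_{l_1}\cdots\omega_{l_d}\,\Psi\big(x/h-(L,\dots,L)-l\big).
\]
Let $\Delta$ be the product of the backward differences with step $h$ in all coordinates. Then $\Delta m$ has the same form, with $\omega_l$ replaced by
$z_l=\omega_l-\omega_{l-1}$. It vanishes outside $[1/4,3/4]^d$.

We show that $(z_l)$ is flat. With $\phi(\theta)=\sum_l\epsilon_le^{il\theta}$ we have
\[
\sum_lz_le^{il\theta}=\tfrac12(1-e^{iL\theta})+\tfrac12(1-e^{i\theta})\phi(\theta).
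\]
The modulus of this is at most $1+\sqrt{2L}$. The function $|\phi|^2$ is bounded by $2L$ and has mean $L$ over $[-\pi,\pi]$. So at least half of its integral
comes from $|\theta|\ge\pi/4$, where $|1-e^{i\theta}|^2\ge1/2$. By Parseval's identity,
\[
\Big(\sum_lz_l^2\Big)^{1/2}\ge\sqrt L/4-1\ge\sqrt L/8 .
\]
Hence $(z_l)$ is flat with an absolute constant, and $\|\Delta m\|^2\ge ch^{2p}$.

Choose $L$ to be a sufficiently large constant multiple of $N^{1/(d-k)}$, rounded up to a power of two. By (ii) and Lemma \ref{le6},
\[
E_{N,k}\big(m,(0,1)^d\big)^2\ge4^{-d}E_{N,k}\big(\Delta m,(1/8,1)^d\big)^2\ge ch^{2p}\ge c_7N^{-2p/(d-k)} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th5}]
Let $L$ be the power of two with $d^3\le L<2d^3$. Put $r=1/(100d)$ and $h=(1-4r)/L$. Let $\zeta=\epsilon_l$ on $[2r+lh,2r+(l+1)h)$ for $0\le l<L$, and $\zeta=0$
elsewhere. Define $F(x)=\prod_{j=1}^d\zeta(x^{(j)})$.

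In the \emph{first step} we represent $F$ by a network. Let $w(t)$ equal $0$, $1$ or $d+1$ according as $\zeta(t)$ equals $1$, $-1$ or $0$. Then
$Z(x)=\sum_jw(x^{(j)})$ is an affine combination of $d(L+1)$ threshold units. Moreover, $F=(-1)^Z\one_{\{Z\le d\}}$ is an affine combination of the units
$\one_{\{Z\ge i-1/2\}}$, $i=1,\dots,d+1$. These are at most $3d^4$ units in total.

A squashing function $\sigma$ is nondecreasing, with limits $0$ and $1$ at $\mp\infty$. Replace each threshold by $\sigma(\lambda\,\cdot)$ and let
$\lambda\to\infty$. The resulting networks are uniformly bounded and converge to $F$ a.e., hence in $L_2((0,1)^d)$.

In the \emph{second step} we apply Lemma \ref{le5} with $U=[2r,1-2r]^d$. We have $\|F\|^2=(1-4r)^d\in[0.96,1]$. The flatness of the signs gives
\[
2\pi|\hat\zeta(t)|^2\le2L\min\{h^2,4/t^2\}.
\]
Hence $(2\pi)^d\sup|\hat F|^2\le(2/L)^d$ and $\int_{|t|>100dL}|\hat\zeta|^2\le0.03/d$. With $R=100d^{3/2}L$ it follows that $\int_{|\xi|\le R}|\hat F|^2\ge0.93$.

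Take $\ell=\lceil6rR\rceil=\lceil6\sqrt d\,L\rceil$, so that $\ell+1\le16d^{7/2}$. The ball $rB$ contains an open cube of side $2r/\sqrt d$, so
$|rB|\ge(50d^{3/2})^{-d}$. For $N\le d^d$ and $k\le d/10$ we obtain
\[
E_{N,k}\big(F,(0,1)^d\big)^2\ge0.93-4^{-\ell}-d^d\,(16d^{7/2})^{d/10}\,(100d^{-3/2})^d
\ge0.93-4^{-\ell}-(200d^{-0.15})^d .
\]
This exceeds $0.9$ for all sufficiently large $d$.
\end{proof}

\end{document}
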